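# Private Pliable Index Coding with Circular Side Information and Any Number of Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private Pliable Index CODing (PICOD), each user must decode exactly $t$ new messages of the sender's choice and learn nothing about any other individual message. This paper considers $m$ messages and $m$ users, whose side information sets are all the circular shifts of $s$ consecutive messages. Past work on this model treats $t=1$. We ask which values of $t$ can be served at all, and whether the cost of privacy grows with $t$.

Let $c=m-s-t$ be the number of messages withheld from each user. For $s,c\ge2$, a private code exists if and only if $c\ge m/(2s)$. The boundary cases are settled as well. When a code exists, the optimal length is $t$ if $m-s$ divides $st$. Otherwise it is $t+1$ for $s\ge m/2$, and it lies between $t+\frac{m}{2s}-1$ and $t+\frac{4m}{3s}$ for $s<m/2$. All converse bounds hold for arbitrary codes, and all schemes are scalar linear.

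## I. Introduction

*a) Pliable Index Coding (PICOD):* In the PICOD($t$) problem of Brahma and Fragouli [1], a sender broadcasts to users who already hold some of its messages. A user is satisfied by any $t$ messages that it does not hold. This freedom can make codes very short. For example, Liu and Tuninetti [2] showed that two transmissions suffice for $t=1$ whenever the side information has a circular-arc structure.

*b) Private PICOD:* A provider that sells $t$ items to each user does not want to give away more. Narayanan et al. [3] studied such a requirement for classical index coding. Sasi and Rajan [4] imposed it on PICOD(1) with circular side information and constructed linear schemes.

The closest work to ours is that of Liu and Tuninetti [5], who defined the private PICOD($t$) and analyzed $t=1$. When all $m$ shifts are present, their results are as follows. No code exists for odd $m$ and $s\in\{1,m-2\}$. In the other cases, one or two transmissions are optimal for $s\ge m/2$. For $s<m/2$, the optimal *linear* length is within one of $\lceil\lfloor m/s\rfloor/2\rceil$.

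Later work removed the central sender, again for $t=1$ [6], [7]. A decentralized scheme that delivers several messages per user, for a different side information structure, appears in [8]. To our knowledge, neither feasibility nor code length has been studied in the model of [5] for $t\ge2$.

*c) Contributions and Paper Organization:* Without privacy, any $t\le m-s$ can be served, and a code for $t$ also works for $t-1$. With privacy, both statements fail. For the circular model with all $m$ shifts we make three contributions.

1. We characterize the feasible triples $(m,s,t)$. Besides divisibility conditions that extend those of [4], [5], there is a new obstruction: a sender that withholds any message must withhold at least $m/(2s)$.
2. We find the optimal length for every feasible $t$ when $s\ge m/2$.
3. For $s<m/2$ and every feasible $t$, we show that the optimal length exceeds $t$ either by zero or by $\Theta(m/s)$, with absolute constants, and we determine which occurs.

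Section II gives the model and Section III the main result. Section IV contains the proof, with three propositions deferred to the appendices. Section V lists what remains open.

## II. System Model

The sender has $m$ independent messages $w_x$, $x\in\mathbb Z_m$, each uniform on $\kappa$ bits. We write $W_S=(w_x:x\in S)$. User $i\in\mathbb Z_m$ *knows* the messages indexed by
$$A_i=\{i-s+1,\dots,i\}$$
and *lacks* the others. This is the unit-shift case ($g=1$) of [5].

Let $[x,y)=\{x,\dots,y-1\}$, read modulo $m$ unless stated otherwise. Message $x$ is known to the users in $[x,x+s)$, which we call its *arc*. Throughout, $s,t\ge1$ and
$$p:=m-s,\qquad c:=p-t\ge0 .$$

A code of length $\ell$ consists of a broadcast $X$ of at most $\kappa\ell$ bits and of sets $D_i\subseteq\mathbb Z_m\setminus A_i$ of size $t$. The encoder may be nonlinear or randomized. Put $C_i=A_i\cup D_i$ and $B_i=\mathbb Z_m\setminus C_i$, so that $|B_i|=c$. The code is *$\epsilon$-valid* if the following hold for every $i$.

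- *Decodability:* $W_{D_i}$ can be recovered from $(X,W_{A_i})$ with error probability at most $\epsilon$.
- *Privacy:* $I(w_x;X,W_{A_i})\le\epsilon\kappa$ for every $x\in B_i$.

A length is *achievable* if, for every $\epsilon>0$, an $\epsilon$-valid code of that length exists for some $\kappa$. The problem is *feasible* if some length is achievable, and $\ell^\star$ is the infimum of the achievable lengths. A $0$-valid code is called *valid*. The least length of a valid scalar linear code over some $\mathbb F_{2^\kappa}$ is denoted by $\ell^\star_{\rm lin}$.

## III. Main Result

**Theorem 1.** Consider the private PICOD($t$) of Section II.

*Impossibility:* the problem is infeasible if and only if $c\ge1$ and at least one of the following holds:
$$m>2sc;\qquad\qquad \min\{s,c\}=1\ \text{ and }\ (t+1)\nmid m. \tag{1}$$

In the feasible cases:

1. If $(m-s)\mid st$, then $\ell^\star=\ell^\star_{\rm lin}=t$.
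2. If $(m-s)\nmid st$ and $s\ge m/2$, then $\ell^\star=\ell^\star_{\rm lin}=t+1$.
3. If $(m-s)\nmid st$ and $s<m/2$, then
$$t+\max\Big\{1,\frac m{2s}-1\Big\}\le\ell^\star\le\ell^\star_{\rm lin}<t+\frac{4m}{3s}. \tag{2}$$
The lower bound is attained when $m=2sc$.
4. If $m\ge s(t+1)$, then also
$$\frac t{t+1}\cdot\frac ms\le\ell^\star\le\ell^\star_{\rm lin}<\frac t{t+1}\cdot\frac ms+\frac{3t}2. \tag{3}$$
The lower bound is attained when $s(t+1)\mid m$.

For $t=1$, the two impossible families of [4], [5] are the cases $s=1$ and $c=1$. Condition (1) shows that they reflect a general symmetry: feasibility is unchanged when the numbers of known and withheld messages are exchanged.

Without privacy, $t+1$ transmissions always suffice (see Section IV-B). Hence the overhead of order $m/s$, found in [5] for linear codes and one request, is paid only once however many messages are requested. Nonlinear codes do not remove it.

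The optimal length is far from monotone in $t$. Take $m=1000$ and $s=10$. The feasible values are $1\le t\le940$ and $t=990$. The feasible multiples of $99$ have $\ell^\star=t$, and all other feasible values have $t+49\le\ell^\star\le t+133$. In particular, delivering $99$ messages takes $99$ transmissions, while delivering $98$ takes at least $147$.

## IV. Proof of Theorem 1

Section IV-A shows that (1) implies infeasibility. Section IV-B constructs codes in all other cases, and Section IV-C proves the lower bounds.

### A. Impossible Cases

Let $\ell$ be achievable, and take a sequence of codes with $\epsilon\to0$. Along a subsequence, the sets $D_i$ are fixed and
$$f(S):=\lim I(X;W_S)/\kappa$$
exists for every $S\subseteq\mathbb Z_m$. We have $f(\emptyset)=0$ and $f(\mathbb Z_m)\le\ell$.

The messages are independent, so for $x\notin S$,
$$f(x|S):=f(S\cup\{x\})-f(S)=\lim I(w_x;X,W_S)/\kappa .$$
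This quantity lies in $[0,1]$ and is nondecreasing in $S$. Thus $f$ is nondecreasing and supermodular.

Fano's inequality gives $f(x|A_i)=1$ for $x\in D_i$, so $f(C_i)=f(A_i)+t$. For $x\in B_i$, privacy gives $f(x|A_i)=0$. Then $f(C_i\cup\{x\})\le f(A_i\cup\{x\})+t=f(C_i)$, that is,
$$f(x|C_i)=0\qquad(x\in B_i). \tag{4}$$

The mimicking argument of [2], [5] now takes the form
$$A_j\subseteq C_i\ \Longrightarrow\ C_j=C_i. \tag{5}$$
Indeed, any $x\in D_j\cap B_i$ would give $1=f(x|A_j)\le f(x|C_i)=0$. So $C_j\subseteq C_i$, and the two sets have the same size.

Assume now that $c\ge1$.

*1) Necessity of $m\le2sc$:* Every message is known to some user, so the sets $B_i$ are not all equal. Choose $B_i\ne B_j$. By (5), no side information set is disjoint from both. The arcs of at most $2c$ messages therefore cover all $m$ users, which gives $m\le 2sc$.

*2) Case $s=1$:* By (5), $j\in C_i$ implies $C_j=C_i$. The distinct sets $C_i$ thus partition $\mathbb Z_m$ into parts of size $t+1$.

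*3) Case $c=1$:* If $B_i=\{x\}$, then by (5) the users $j$ with $B_j=\{x\}$ are exactly the $p=t+1$ users who lack $x$. Again $(t+1)\mid m$.

### B. Achievability

We work over $\mathbb F_{2^\kappa}$ with $2^\kappa>m^2$. Let $E$ be a generator matrix. If some vector in the kernel of $E$ vanishes on $A_i$ but not at $x$, then $w_x$ is independent of all that user $i$ sees. Otherwise user $i$ can compute $w_x$. A linear code is therefore valid as soon as each user can decode exactly $t$ new messages.

A *block with $d$ rows* on a set $G$ consists of $d$ linear combinations of $W_G$ whose coefficient matrix has every $d$ columns independent (for example, a Vandermonde matrix). A user who lacks at most $d$ messages of $G$ recovers them all, and we say that it *opens* the block. Any $d+1$ elements of $G$ form the support of a kernel vector of the block. So a user who lacks more than $d$ decodes none of them, provided that $W_G$ occurs in no other transmission.

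We shorten codes by a standard device, used for instance in local-coloring index codes [9].

**Proposition 1.** Suppose that, for each $i$, the columns of $E$ outside $A_i$ have rank at most $\ell$. Then there is a scalar linear code of length $\ell$ from which every user learns exactly what it learns from $E$.

*Proof.* We seek a matrix $M$ with $\ell$ rows that is injective on each of these $m$ column spaces. It suffices that a product of $m$ minors be nonzero. This product is a nonzero polynomial of degree at most $m^2$ in the entries of $M$, so such an $M$ exists. Given $W_{A_i}$, the codewords generated by $E$ and by $ME$ determine each other. ∎

*1) A partition of the messages:* Write $\lambda_i(G)=|G\setminus A_i|$, $\gamma=\gcd(m,s)$ and $p_0=p/\gamma$. Each residue class modulo $\gamma$ has $\lambda_i=p_0$ for all $i$.

Suppose that $ks=jp+r'$, with $k,j\ge0$, $0\le r'\le m$ and $k+j\le m/\gamma$. The progression $P=\{x,x+s,\dots,x+(k+j-1)s\}$ then has distinct terms. Their arcs lie end to end and have total length $jm+r'$. Hence
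$$\lambda_i(P)=k-1\ \text{ for } i\in[x,x+r'),\qquad\lambda_i(P)=k\ \text{ otherwise.} \tag{6}$$

Let $r$ be the remainder of $cs$ modulo $p$. Since $c+t=p$, we have $r=0$ if and only if $p\mid st$. Write $c=\mu p_0+c_0$ with $0\le c_0<p_0$. Then $\mu<\gamma$, and $c_0s=j_0p+r$ with $0\le j_0<s/\gamma$.

Let $V_0=\{0,s,\dots,(c_0+j_0-1)s\}$. Let $V$ be the union of $V_0$ and $\mu$ nonzero residue classes modulo $\gamma$, and let $U=\mathbb Z_m\setminus V$. By (6),
$$(\lambda_i(U),\lambda_i(V))=\begin{cases}(t+1,\ c-1),& i\in[0,r),\\ (t,\ c),& i\in[r,m).\end{cases} \tag{7}$$

Sending $W_U$ and applying Proposition 1 gives a non-private code of length $t+1$. If $r=0$, it gives a valid code of length $t$, as item 1 requires. This covers $c=0$. It also covers the feasible cases with $c=1$, where $p=t+1$ divides $m$ and hence $s$.

From now on $r\ge1$, and we assume that neither condition in (1) holds. In particular $c\ge2$.

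*2) Case $s=1$:* Partition the messages into sets of size $t+1$, and send a block with $t$ rows on each. This code is valid and has length $tm/(t+1)$, which meets the claims of items 3 and 4. Item 2 does not arise.

*3) Case $s\ge2$ and $cs+2\le m\le2cs$:* Here $s<m/2$. Since $(c-2)(s-2)\ge0$, we also have $m\ge2(s+c-1)$.

Split the users into two intervals of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Both sizes lie between $s+c-1$ and $cs$, so each interval is the union of exactly $c$ distinct arcs. Send a block with $c-1$ rows on each of the two corresponding message sets, and send all other messages uncoded.

A user opens the block of its own interval and lacks all $c$ messages of the other block. The code is therefore valid. Proposition 1 reduces its length to $t+c-1<t+m/s$. For $m=2cs$, this equals the lower bound in (2).

*4) Case $s\ge2$ and $m\le cs+1$:* By (7), sending $W_U$ would give the users in $[0,r)$ one message too many. We shall hide $d+1$ messages of $U$ from them and give them $d$ messages of $V$ instead, where $d=\lceil(p-r)/s\rceil$. The definition of $d$ and the case assumption give
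$$r+ds<m\le r+(d+1)s,\qquad 1\le d<c,\qquad cs>p. \tag{8}$$

Compare users $x-1$ and $x$ in (7). Their side information sets differ only in the messages $x-s$ and $x$, so
$$\begin{gathered}0,\ r-s\in V,\qquad r,\ p\in U,\\ x-s\text{ and }x\text{ lie in the same part whenever }x\not\equiv0,r \pmod m.\end{gathered} \tag{9}$$

By (8) and (9), the set
$$K=\{r,r+s,\dots,r+(d-1)s\}\cup\{p\}$$
consists of $d+1$ elements of $U$, and the union of their arcs is $[r,m)$. Send a block with $d$ rows on $K$, and send $W_{U\setminus K}$ uncoded. The users in $[r,m)$ obtain $t$ messages, and those in $[0,r)$ obtain $t-d$.

Next write
$$r=a+b,\qquad a=q(d+1)s,\qquad 0\le b<(d+1)s,$$
with $q$ an integer. The messages $0,s,\dots,a-s$ lie in $V$. Divide them into $q$ *groups* of size $d+1$, and send a block with $d$ rows on each. (For $d=1$ these are the pairwise sums of [5].) Each user in $[0,a)$ gains $d$ messages, and no other user gains any.

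It remains to serve the users in $[a,r)$. The following is proved in Appendix A.

**Proposition 2.** If $b>0$, then one of the following holds, and (i) holds whenever $r<s$.

- (i) One further block with $d$ rows, on messages of $V$ outside the groups, gives exactly $d$ messages to each user in $[a,r)$ and none to any other user.
- (ii) We have $b>(d+1)s/2$, and two such blocks together have this effect, with each user in $[a,r)$ opening one of them.
- (iii) We have $r\ge s$ and $s\nmid p-r$, and the whole problem has a valid scalar linear code of length $t+d+1$.

In alternative (iii), (8) gives $d+1<m/s$, so the upper bound in (2) holds.

Otherwise we have a valid code with $1+q+\nu$ blocks, where $\nu=0$ if $b=0$, $\nu=1$ in (i), and $\nu=2$ in (ii). Each user opens one block. That block and the uncoded transmissions involve only $t$ messages that the user lacks. Proposition 1 therefore gives
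$$\ell^\star_{\rm lin}\le t+(q+\nu)d. \tag{10}$$

*Item 2.* If $s\ge m/2$, then $r<p\le s$. Thus $d=1$, $q=0$ and $\nu=1$, and (10) gives $t+1$.

*Item 3.* By (8), $m/s>(q+1)d+b/s$. If $\nu\le1$, then $(q+\nu)d<m/s$. If $\nu=2$, then $m/s>(q+\frac32)d$, so $(q+2)d<\frac{4m}{3s}$.

*Item 4.* If $m=s(t+1)$, then $p=st$ and item 1 applies. Suppose that $m>s(t+1)$ and $s\ge2$. Then $st<p$, and
$$cs=(s-1)p+(p-st)\ge m-1 .$$
So we are in the present case, with $r=p-st$ and $d=t$. Alternative (iii) is excluded, and $m=(q+1)(t+1)s+b$. The right side of (10) equals
$$\frac t{t+1}\cdot\frac ms+t\Big(\nu-\frac b{(t+1)s}\Big).$$
The last term is less than $3t/2$, and it vanishes when $s(t+1)\mid m$.

### C. Converse

We return to the function $f$ of Section IV-A. First, $f(A_i)$ does not depend on $i$. If $C_i=C_{i+1}$, then $f(A_i\cup A_{i+1})$ exceeds both $f(A_i)$ and $f(A_{i+1})$ by one. If $C_i\ne C_{i+1}$, then by (5) neither user decodes the extra message of the other, and the three values are equal.

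It follows that
$$e:=f(\mathbb Z_m)-f(C_i)\ge0$$
does not depend on $i$, and that $\ell\ge t+e$. This proves the converse for item 1.

We use the following notion from Shapley's work on convex games [10]. Let $F$ be a nondecreasing supermodular function with $F(\emptyset)=0$. An ordering of its ground set defines a *marginal vector* $\alpha$, where $\alpha_x\ge0$ is the increase of $F$ when $x$ is added to the set of its predecessors. Supermodularity and telescoping give
$$\alpha(S):=\sum_{x\in S}\alpha_x\ge F(S),\quad\text{with equality for the whole ground set.} \tag{11}$$
The average $\bar\alpha$ over all orderings (the Shapley value) also satisfies (11).

The converse rests on two propositions, proved in Appendices B and C. The first says that, in a short code, a message withheld from one user is withheld from most users.

**Proposition 3.** A message that belongs to some $B_i$ belongs to $C_j$ for at most $(e+1)s$ users $j$.

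**Proposition 4.** Let $F$ be as above. Let $A$ and $D$ be disjoint, with $|D|=k\ge1$. If $F(A\cup\{x\})-F(\{x\})\ge\theta$ for all $x\in D$, then $\bar\alpha(A)\ge\frac k{k+1}\theta$.

*1) Lower bound in (3):* For $x\in D_i$ we have $f(A_i\cup\{x\})=f(A_i)+1$ and $f(\{x\})\le f(A_x)=f(A_i)$. Proposition 4 with $F=f$ and $\theta=1$ gives $\bar\alpha(A_i)\ge t/(t+1)$. Each message lies in $s$ of the sets $A_i$, so summing over $i$ gives $s\ell\ge mt/(t+1)$.

*2) Lower bounds in items 2 and 3:* Assume that $p\nmid st$. We condition on the messages that every user ends up with. Let
$$L=\bigcap_iC_i,\qquad F(S)=f(S\cup L)-f(L),\qquad k_i=|D_i\setminus L| .$$
The function $F$ is nondecreasing and supermodular. By (4), $F(\{x\})=0$ for every $x$. The number $\tau:=F(C_i)$ does not depend on $i$, and
$$F(A_i)=\tau-k_i,\qquad F(\mathbb Z_m)=e+\tau .$$

If all $k_i$ were zero, then $L\setminus A_i=D_i$ for every $i$. Counting would give $|L|p=tm$, and hence $p\mid st$. So some $x\in D_i$ lies in some $B_j$. This gives $\tau\ge k_i\ge1$ and
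$$e\ge f(x\,|\,\mathbb Z_m\setminus\{x\})\ge f(x|A_i)=1 .$$
Thus $\ell\ge t+1$, which completes item 2.

Let $\bar\alpha$ be the Shapley value of $F$. We claim that $\bar\alpha(A_i)\ge\tau/(\tau+1)$ for every $i$. If $k_i=0$, this follows from (11). If $1\le k_i\le\tau$, then Proposition 4 with $D=D_i\setminus L$ gives
$$\bar\alpha(A_i)\ge\frac{k_i(\tau-k_i+1)}{k_i+1}\ge\frac\tau{\tau+1},$$
because $(k_i-1)(\tau-k_i)\ge0$. Summing over $i$,
$$m\tau\le(\tau+1)\,s\,(e+\tau). \tag{12}$$

On the other hand, $\bar\alpha$ vanishes on $L$, and $\bar\alpha(C_i)\ge\tau$ by (11). Summing over $i$ and using Proposition 3,
$$m\tau\le(e+1)\,s\,(e+\tau). \tag{13}$$

If $\tau\ge e$, then (13) gives $m/s\le2(e+1)$. If $1\le\tau<e$, then (12) gives
$$\frac ms\le e+1+\tau+\frac e\tau\le2(e+1).$$
In both cases $\ell\ge t+e\ge t+\frac m{2s}-1$. This completes the proof of Theorem 1. ∎

## V. Conclusion

For circular side information with all $m$ shifts, we determined which numbers of messages can be delivered privately. We also showed that, in the feasible cases, the overhead $\ell^\star-t$ is either zero or of order $m/s$, uniformly in $t$ and over all codes.

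For $s<m/2$, the exact overhead remains open in general. By the equality cases of Theorem 1, the coefficient $1/2$ in (2) cannot be increased, and the coefficient $4/3$ cannot be reduced below $1$. The other shifts considered in [5] are not treated here.

## Appendix A: Proof of Proposition 2

### A. Case $r<s$

Here $a=0$. It suffices to find $G\subseteq V$ with $\lambda_i(G)=d$ on $[0,r)$ and $\lambda_i(G)\ge d+1$ elsewhere. Write $d=\mu'p_0+d_0$ with $0\le d_0<p_0$. Recall that $d<c$, and note that $c_0\ge1$ because $r\ge1$.

*Suppose that $d_0<c_0$.* Then $\mu'\le\mu$. Write $(d_0+1)s=jp+r'$ with $j\ge0$ and $r<r'\le p+r$. Since $jp<c_0s-r$, we have $j<j_0$.

Take the first $d_0+1+j$ terms of $V_0$ together with its last term, $r-s$, which is not among them. The arc of $r-s$ is $[0,r)\cup[p+r,m)$. By (6), the resulting set has $\lambda_i=d_0$ on $[0,r)$, $\lambda_i=d_0+1$ on $[r,r')$, and $\lambda_i\ge d_0+1$ on $[r',m)$. Adding $\mu'$ of the residue classes in $V$ gives $G$.

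*Suppose that $d_0\ge c_0$.* Then $\mu'<\mu$. Put $k=d_0-c_0+2\le p_0$, and write $ks=jp+r'$ with $j\ge0$ and $s\le r'<m$. Then $j<s/\gamma$.

In one of the residue classes in $V$, take the progression $P$ of (6) that starts at the element $x$ with $-\gamma<x<0$. Both $r$ and $s$ are multiples of $\gamma$, so $x+r'>s-\gamma\ge r$. Hence $\lambda_i(P)=k-1$ on $[0,r)$, and $\lambda_i(P)\ge k-1$ elsewhere. Let $G$ be the union of $V_0$, $P$ and $\mu'$ other residue classes in $V$.

### B. Case $r\ge s$

We represent messages by integers. First choose $y\in V$ with $a-s<y<a$, as follows.

- If $s\nmid r$, take $y\equiv r\pmod s$. Starting from $r-s$ and applying (9) shows that $y\in V$.
- If $s\mid r$, note that user $a$ knows $\lfloor cs/p\rfloor+1\ge2$ messages of $V$. Take one of them other than $a$.

Let $z_1<\dots<z_n$ be the integers strictly between $a-s$ and $r$ that are congruent to $0$ or $y$ modulo $s$. They lie in $V$ by (9), and
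$$z_1=y,\qquad z_2=a,\qquad z_{n-1}=r-s .$$
We have $n=2\lceil b/s\rceil$ if $s\nmid b$, and $n=2b/s+1$ otherwise. In both cases,
$$n\le2d+2,\qquad 2b>(n-2)s. \tag{14}$$

Extend the sequence to the left by $z_{1-j}=y-js$ for $j\ge1$. The new terms are not multiples of $s$. It follows, using (9), that the terms that are at least $r-m$ are distinct messages of $V$ outside the groups.

On the integer line, the arcs of the last $k\ge n$ terms have as their union an interval of length $ks-b$, which extends beyond $r$. Each point of $[a,r)$ is covered exactly twice, by two consecutive terms. Every other point of the interval is covered once. If $ks\le m+b$, the interval does not overlap itself modulo $m$. This gives the following fact.

> (★) If $k\ge n$ and $ks\le m+b$, then a block with $k-2$ rows on the last $k$ terms gives $k-2$ messages to each user in $[a,r)$ and none to any other user.

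*1) Subcase $n\le d+2$:* We have $r+b\ge2s$, since either $q\ge1$ or $b=r$. By (8), $m+b>(d+2)s$. Then (★) with $k=d+2$ gives (i).

*2) Subcase $n\ge d+3$ and $z_{n-2d-2}\ge r-m$:* By (14), $b>(d+1)s/2$. Put $z^*=z_{n-d-1}$, and send blocks with $d$ rows on
$$G'=\{z_{n-d-1},\dots,z_n\},\qquad G''=\{z_{n-2d-2},\dots,z_{n-d-1}\}.$$
Both sets have $d+2$ elements, and they share only $z^*$. The arcs of all these terms except $z_n$ lie in the integer interval $[r-m,r)$. The arc of $z_n$ leaves it only into $[r,m)$.

A user in $[a,r)$ therefore knows exactly two of these terms, and they are consecutive. It opens one block and gains $d$ messages. It lacks the $d+1$ elements other than $z^*$ in the other block. These support a kernel vector of both blocks, so they stay hidden.

Any other user knows at most one element of each block. It lacks $z^*$, whose arc lies in $[a,r)$. Let $x\in G'\cup G''$ be a message that it lacks. In each block, choose $d+1$ lacked elements that include $z^*$, in such a way that $x$ is among those chosen. Scale the two corresponding kernel vectors to agree at $z^*$. Together they define a kernel vector of both blocks that vanishes on the user's side information and is nonzero at $x$. So $x$ stays hidden, and (ii) holds.

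*3) Subcase $n\ge d+3$ and $z_{n-2d-2}<r-m$:* Since $z_{n-2d-2}>a-(2d+4-n)s$, we get
$$a+(m-r)<(2d+4-n)s .$$
As $m-r>ds$, this forces $n=d+3$, $a=0$ and $m-r<(d+1)s$. In particular $b=r$ and $s\nmid p-r$.

To obtain (iii), it suffices to have $(d+3)s\le m+r$ and a set $K'\subseteq U$ such that
$$\lambda_i(K')=d+2\ \text{ on }[0,r),\qquad\lambda_i(K')\le d+1\ \text{ on }[r,m). \tag{15}$$
Indeed, we then send $W_{U\setminus K'}$ uncoded, together with blocks with $d+1$ rows on $K'$ and on $\{z_1,\dots,z_n\}$. This code is valid by (7) and (★). Proposition 1 reduces its length to $t+d+1$.

*Suppose that $d\ge2$.* By (8) and (14),
$$m+r>2r+ds>(2d+1)s\ge(d+3)s .$$
The message $p-s$ lies in $U\setminus K$, and its arc lies in $[r,m)$. So $K'=K\cup\{p-s\}$ satisfies (15).

It remains to treat $d=1$. Then $n=4$, so $s<r<2s$ and
$$(z_0,z_1,z_2,z_3,z_4)=(r-3s,\ r-2s,\ 0,\ r-s,\ s).$$
We have $r+s<m<r+2s$, and $z_0<r-m$ gives $m<3s$. Put $\eta=3s-m$, so that $0<\eta<s$.

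*Suppose that $d=1$ and $m+r\ge4s$.* By (9), the messages $r$, $r+s$, $r+2s$ and $r+3s\equiv r+\eta$ lie in $U$.

- If $r+\eta<p$, take $K'=\{r,r+\eta,p\}$. The union of its arcs is $[r,m)$.
- If $r+\eta\ge p$, take $K'=\{r,r+s,r+2s,p\}$. The first three arcs cover $[r,r+\eta)$ twice and every other user once. The fourth arc is $[p,m)$.

In both cases (15) holds, which gives (iii).

*Suppose that $d=1$ and $m+r<4s$.* Then $r-\eta<s$. Keep $K$, and send the two one-row blocks
$$w_0+w_{r-s}+w_s,\qquad w_0+w_{r-2s}+w_{r-3s}+w_{r-4s}.$$
Modulo $m$ we have $r-3s\equiv r-\eta$ and $r-4s\equiv r-s-\eta$. The chain
$$r-2s<r-s-\eta<0<r-s<r-\eta<s$$
spans less than $m$, so the six messages are distinct. They lie in $V$ by (9).

Let $T=\{r-2s,r-3s,r-4s\}$. The arcs of $T$ cover $[r-s-\eta,r-s)$ twice and every other user once. There are three kinds of users.

- A user in $[0,r-s)$ lacks exactly one term of the second sum, and lacks both $w_{r-s}$ and $w_s$. It gains exactly one message.
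- A user in $[r-s,r)$ lacks exactly one term of the first sum, and lacks two elements of $T$. It gains exactly one message.
- A user in $[r,m)$ lacks $w_0$, $w_{r-s}$ and at least one element of $T$. It gains nothing, by the kernel argument of Subcase 2 with $z^*=0$.

Since $b=r>s$, alternative (ii) holds. ∎

## Appendix B: Proof of Proposition 3

Let $x\in B_i$ and $C=C_i\cup\{x\}$. By (4), $f(C)=f(C_i)$. Let $\beta$ be a marginal vector of the function $T\mapsto f(C\cup T)-f(C)$ on the ground set $B_i\setminus\{x\}$. Its entries are nonnegative and sum to $e$.

Suppose that $x\in D_j$, and put $T=A_j\cap B_i$. Then $x\notin T$ and $A_j\subseteq C_i\cup T$. By (11), and because $f(C)=f(C_i)\le f(C_i\cup T)$,
$$\beta(T)\ge f(C\cup T)-f(C)\ge f(x\,|\,C_i\cup T)\ge f(x|A_j)=1 .$$
Each message lies in $s$ side information sets. Summing over all such $j$ shows that at most $se$ users decode $x$. Exactly $s$ further users know it. ∎

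## Appendix C: Proof of Proposition 4

Take a uniformly random ordering, with marginal vector $\alpha$. Let $x$ be the first element of $D$, and let $T$ be the set of elements of $A$ that precede $x$. Every element of $A\setminus T$ comes after all of $T\cup\{x\}$. By supermodularity and telescoping,
$$\alpha(A)\ge F(A\cup\{x\})-F(T\cup\{x\}). \tag{16}$$

Condition on $x$. Each element of $A$ then belongs to $T$ with probability $1/(k+1)$. Fix a marginal vector $\beta$ of the function $S\mapsto F(S\cup\{x\})-F(\{x\})$ on the ground set $A$. By (11),
$$\mathbb E\big[F(T\cup\{x\})\mid x\big]-F(\{x\})\le\mathbb E[\beta(T)\mid x]=\frac{F(A\cup\{x\})-F(\{x\})}{k+1}.$$
Substituting in (16),
$$\mathbb E[\alpha(A)\mid x]\ge\frac k{k+1}\big(F(A\cup\{x\})-F(\{x\})\big)\ge\frac k{k+1}\,\theta .$$
Averaging over $x$ proves the claim. ∎
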